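# The Limits of Smoothness for Learning-Augmented Online Bipartite Matching in the Random Arrival Order Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the optimal competitive ratio of random-order online bipartite matching deteriorates when the predicted vertex types are slightly wrong. Let $x$ be the number of unpredicted vertices divided by the size of the predicted matching. Burathep, Erlebach and Moses (SOFSEM 2026) dropped the assumption of a perfect matching and obtained ratio $\frac{1-x}{1+x}-o(1)$, which charges two matches for every error. We prove that this charge is unavoidable, and we find the order of the best possible improvement. When the predicted matching leaves at least as many vertices unmatched as there are errors, the optimal ratio for small $x$ is

$$\frac{1-x}{1+x}+\Theta\Big(x^2+y^2\log\frac1x\Big),$$

where $y\le x$ counts only the vertices whose type does not occur in the prediction at all. The hardness result holds for all randomized algorithms. The positive result is attained in polynomial time without knowledge of $x$ or $y$, and it can be combined with the robustness guarantee of Burathep et al.

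## 1 Introduction

In online bipartite matching, the vertices on one side of a graph are revealed one at a time, and each must be matched or discarded at once. The best competitive ratio is $1-1/e$ when an adversary chooses the order [8]. When the order is uniformly random, the ratio $\beta=0.696$ is achievable [13].

Choo et al. [3] showed that, in random order, an untrusted prediction of the neighborhoods can be used at almost no risk. Their algorithm follows a maximum matching of the predicted graph, tests the prediction on a short prefix, and abandons it if the test fails. Burathep, Erlebach and Moses [2] extended this to graphs without a perfect matching. Suppose that the predicted matching has size $\hat n$ and that $\eta=x\hat n$ vertices are unpredicted. Following the prediction gives at least $\hat n-\eta$ matches, while the optimum is at most $\hat n+\eta$. This is the source of their smoothness guarantee $\frac{1-x}{1+x}$.

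That guarantee looks wasteful. Each error is counted twice, unpredicted vertices are thrown away, and the random order is used only for the test. We show that it is nevertheless optimal to first order, and we determine the second-order term up to a constant factor. Let $y\hat n$ be the number of *novel* vertices, those whose neighborhood does not occur in the prediction, and put

$$\Delta=x^2+y^2\ln(1/x).$$

For graphs with $n$ vertices on each side and $1\le\eta\le\min\{\hat n/6,\,n-\hat n\}$, Theorems 1 and 5 give

$$\frac{1-x+\Delta/100}{1+x}\ \le\ \text{optimal competitive ratio}\ \le\ \frac{1-x+45\Delta}{1+x}. \tag{1}$$

Thus two kinds of error with the same $L_1$-distance have different costs. A surplus copy of a predicted vertex hurts more than a novel vertex, because it is recognized later.

The logarithm has a simple explanation on a path. After a fraction $t$ of the input has arrived, the planned matching can still be changed along alternating paths of length about $1/t$. A novel vertex arriving then can be accommodated with probability about $y/t$, and integrating over $t$ gives the logarithm. In a general graph, alternating paths cross and compete for the same free vertices, and using one may destroy many others. Our main technical step (Lemma 8) avoids choosing paths. It moves all free vertices around a forest simultaneously and applies submodularity to the resulting sequence of matchings.

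Sections 1.1–1.3 give definitions and discuss earlier work. Section 2 proves the hardness result. Section 3 presents the algorithm, its analysis and three consequences. Section 4 lists what remains open.

### 1.1 Preliminaries

We use the model of [2]. The input graph has a set $U$ of $n$ offline vertices and a set $V$ of $n$ online vertices, which arrive in uniformly random order. The *type* of an online vertex is its neighborhood. There are $c^*(S)$ vertices of type $S\subseteq U$.

The algorithm is given a set $\hat V$ of $n$ predicted vertices, of which $\hat c(S)$ have type $S$. The maximum matching sizes of the true and the predicted graph are $n^*$ and $\hat n\ge1$. The *ratio* of an algorithm on an instance is its expected number of matches divided by $n^*$. We measure the error by

$$\eta=\tfrac12\sum_S|c^*(S)-\hat c(S)|,\qquad \eta_0=\sum_{S:\,\hat c(S)=0}c^*(S),\qquad x=\frac{\eta}{\hat n},\qquad y=\frac{\eta_0}{\hat n}.$$

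The error measure of [2, 3] is $L_1=2\eta/n$. We set $\Delta=0$ if $x=0$.

For a set $C$ of true or predicted online vertices and $X\subseteq U$, let $\nu(C,X)$ be the maximum size of a matching between them. A vertex is *essential* in a graph if every maximum matching covers it. We use three standard facts.

- **(F1)** In each argument, $\nu$ is a matroid rank function. In particular it is monotone and submodular.
- **(F2)** Augmenting a matching never uncovers a vertex.
- **(F3)** An essential offline vertex $a$ stays essential when an online vertex $v$ is added.

To see (F3), suppose that a maximum matching $N'$ of the larger graph misses $a$. If the matching number has grown, deleting the edge at $v$ gives a maximum matching of the smaller graph that misses $a$. Otherwise, let $N$ be maximum in the smaller graph. The component of $a$ in $N\oplus N'$ is an even path that avoids $v$, and switching $N$ along it uncovers $a$. Both cases are contradictions.

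### 1.2 Related Work

#### 1.2.1 Matching without Predictions

Karp, Vazirani and Vazirani [8] introduced the problem and the Ranking algorithm. In random order, Ranking is $0.696$-competitive [13], and no algorithm exceeds $0.823$ [14]. One can plant a hard prediction-free instance among the unpredicted vertices. This forces a loss of less than a third of a match per error, since Ranking can be run on the planted part.

#### 1.2.2 Matching with Predictions

Trade-offs between consistency and robustness are known for adversarial arrivals [3, 4] and for arrivals in stages [7, 11]. Beyhaghi, He and Musco [1] study weighted matching in random order, with error measured by the largest relative error of an edge weight. We know of no earlier hardness result for the dependence on $L_1$ in random order.

The closest work technically is the *semi-online* model of Kumar et al. [9]. There the order is adversarial, all predicted vertices arrive, and a fraction $\delta$ of the input is unknown. They obtain ratio $1-\delta+(1-1/e)\delta^2$, against a hardness bound of $1-\delta e^{-\delta}$. They also treat wrongly predicted vertices, again in adversarial order.

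From [9] we take the idea of reserving random offline vertices according to the matching skeleton of Goel, Kapralov and Khanna [5]. Lemmas 7 and 10, which give the $x^2$ term, adapt their argument. Reducing online vertices to the edges of a forest goes back to Lovász [12], and rounding along an acyclic support to Lenstra, Shmoys and Tardos [10].

### 1.3 Comparison with the Result of Burathep et al.

Fix constants $\alpha\in(0,1]$ and $\varepsilon\in(0,\alpha\frac{1-\beta}{1+\beta}]$, and let $\tau=\frac{2\hat n}{n}\cdot\frac{1-\beta}{1+\beta}$. The main theorem of [2] assumes $\hat n\ge\alpha n$. It guarantees ratio $\beta-o(1)$ on every instance, and ratio

$$1-\frac{2L_1}{2\alpha+L_1}-o(1)$$

when $L_1\le\tau-2\varepsilon$. For $\hat n=\alpha n$, this expression equals $\frac{1-x}{1+x}-o(1)$.

**What cannot be improved.** Let $0<L_1\le\min\{\alpha/3,\,2(1-\alpha)\}$. Theorem 1 with $y=0$ shows that no algorithm, robust or not, exceeds $1-\frac{2L_1}{2\alpha+L_1}$ by more than $12(L_1/\alpha)^2$. So the initial slope $-1/\alpha$ is optimal for every $\alpha<1$.

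Burathep et al. ask whether their results extend to sublinear matchings. Smoothness in terms of $L_1$ alone does not. With $\hat n=o(n)$, $x=1/100$ and $y=0$, we have $L_1\to0$, but every algorithm has ratio below $0.99$.

**What can be improved.** Corollary 12 adds $\Omega(\Delta)$ to their guarantee and keeps the same robustness.

The condition $\eta\le n-\hat n$ in (1) says that an optimum of size $\hat n+\eta$ fits in the graph. Without it, the bound $n^*\le n$ already improves on $\frac{1-x}{1+x}$.

## 2 Hard Instances and Analysis

The instances consist of three kinds of path. Each has a length parameter $\ell\ge2$, a predicted matching of size $\ell$, and a hidden index $J$ chosen uniformly from its range.

- **Missing gadget.** The offline vertices are $u_1,\dots,u_\ell$. The predicted vertices $v_0,\dots,v_\ell$ have types $\{u_1\},\{u_1,u_2\},\dots,\{u_{\ell-1},u_\ell\},\{u_\ell\}$. All arrive except $v_J$, where $0\le J\le\ell$. The unique perfect matching sends $v_i$ to $u_{i+1}$ for $i<J$, and to $u_i$ for $i>J$.

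- **Duplicate gadget.** The offline vertices are $u_0,\dots,u_\ell$. The predicted vertices are $v_1,\dots,v_\ell$, and $v_i$ has type $\{u_{i-1},u_i\}$. All arrive, together with a second copy of $v_J$, where $1\le J\le\ell$. A perfect matching exists, and it must send $v_i$ to $u_{i-1}$ for $i<J$, and to $u_i$ for $i>J$.

- **Novel gadget.** The prediction is that of the duplicate gadget. All predicted vertices arrive, together with a vertex of type $\{u_J\}$, where $0\le J\le\ell$. The unique perfect matching sends $v_i$ to $u_{i-1}$ for $i\le J$, and to $u_i$ for $i>J$.

An algorithm *solves* a gadget if it matches all of the gadget's arriving vertices. To do so, it must guess at each arrival on which side $J$ lies.

**Theorem 1.** *Let $n,\hat n,\eta,\eta_0$ be integers with $1\le\eta\le\min\{\hat n/6,\,n-\hat n\}$ and $0\le\eta_0\le\eta$. For every randomized algorithm there is an instance with these parameters on which its ratio is at most*

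$$\frac{1-x+45\Delta}{1+x}.$$

*All online vertices of the instance have degree at most two.*

Section 2.1 analyzes single gadgets, and Section 2.2 combines them.

### 2.1 Bounds on the Probability of Solving a Gadget

In this subsection the input is one gadget in random order. By averaging, we may assume that the algorithm is deterministic.

**Lemma 2.** *A duplicate gadget is solved with probability at most $4/(\ell+1)$.*

*Proof.* There are $\ell\,(\ell+1)!/2$ equally likely sequences of types. Each is described by the order $\pi$ of first occurrences, the number $i\in\{1,\dots,\ell\}$ of arrivals before the second copy, and the index $J\in\{\pi_1,\dots,\pi_i\}$.

Fixing $\pi$ and $i$ fixes the first $i$ decisions. Suppose that three values $j_1<j_2<j_3$ of $J$ led to success. Then $v_{j_2}$ would be matched to $u_{j_2}$ because of $j_1$, and to $u_{j_2-1}$ because of $j_3$. Hence at most $2\ell\cdot\ell!$ sequences are solved. ∎

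**Lemma 3.** *A missing gadget is solved with probability at most $9/(\ell+8)$.*

*Proof.* Call $j$ a *candidate* if $v_j$ has not arrived and all decisions so far agree with the perfect matching for $J=j$. The candidates form an interval $I$. Given the history and the event $J\in I$, the index $J$ is uniform on $I$, and the remaining order is uniform.

Let $P(m)$ be the largest conditional probability of success, given $J\in I$, over histories with $|I|=m$. We prove by induction that $mP(m)\le f(m)$, where $f(m)=9m/(m+7)$. This is trivial for $m\le2$.

Let $m\ge3$. An arrival with index outside $I$ leaves $I$ unchanged or empties it. The first arrival with index in $I$ has a uniform position $i\in\{1,\dots,m\}$ in $I$, and $J$ is then uniform on the other $m-1$ positions. The decision on this arrival keeps at most one side of $I$, of size $i-1$ or $m-i$.

The mean of $\max\{i-1,m-i\}$ is at most $(3m-2)/4$. Since $f$ is increasing and concave,

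$$P(m)\le\frac1{m-1}\,f\Big(\frac{3m-2}{4}\Big)=\frac{9(3m-2)}{(m-1)(3m+26)}\le\frac9{m+7}.$$

The last inequality is equivalent to $m\ge3$. Initially $m=\ell+1$. ∎

**Lemma 4.** *A novel gadget is solved with probability at most $(1+4\ln(\ell+1))/(\ell+1)$.*

*Proof.* Consider histories in which the novel vertex has not arrived. Call $j$ a candidate if all decisions agree with the perfect matching for $J=j$, and define $I$ and $P(m)$ as before. We prove $mP(m)\le f(m)$ for $f(m)=1+4\ln m$. This is trivial for $m=1$.

For $m\ge2$, the $m-1$ predicted vertices between consecutive candidates have not arrived. With probability $1/m$, the novel vertex precedes all of them, and we count this as a success. Otherwise, the first of them splits $I$ into parts of sizes $i$ and $m-i$, with $i$ uniform in $\{1,\dots,m-1\}$ and independent of $J$. At most one part is kept. The larger part has mean size at most $3m/4$, so

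$$mP(m)\le1+f(3m/4)\le f(m),$$

because $4\ln(4/3)>1$. ∎

### 2.2 Proof of Theorem 1

Let $\ell=\lfloor1/(3x)\rfloor\ge2$. Take $\eta$ missing gadgets and $\eta-\eta_0$ duplicate gadgets of length $\ell$. If $\eta_0>0$, also take $\eta_0$ novel gadgets of length $\ell_0=\lfloor1/(3y)\rfloor$. The gadgets are disjoint and their hidden indices are independent.

Their predicted matchings have total size at most $\hat n$. Add correctly predicted isolated edges to make it exactly $\hat n$. There are now $\hat n+\eta$ offline vertices, and equally many true and predicted online vertices. Pad each of these sets to size $n$ with isolated vertices. Every resulting instance has the required parameters, and $n^*=\hat n+\eta$.

Each unsolved gadget loses at least one match. The number of matches is therefore at most $\hat n-\eta$ plus the number of solved gadgets.

Lemmas 2–4 apply to each gadget within the full instance. Indeed, an algorithm for one gadget can sample the other gadgets and the interleaving itself, since the number of arrivals in a gadget does not depend on $J$. We have $\ell+1\ge1/(3x)$ and $1/(3y)\le\ell_0+1\le1/y$. So the expected number of solved gadgets, divided by $\hat n$, is at most

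$$27x^2+12x^2+3y^2\big(1+4\ln(1/y)\big)\le45x^2+12y^2\ln(1/x)\le45\Delta.$$

Here we used $y\le x$ and $y^2\ln(x/y)\le x^2/(2e)$. Some fixed choice of the hidden indices gives at most the average number of matches. ∎

## 3 Rerouting Algorithm and Analysis

Let $B\subseteq\hat V$ be the $\hat n$ predicted vertices covered by some maximum matching. The algorithm draws a random matching $M$ of $B$ into $U$, called the *plan*, from the distribution defined in Section 3.1.

It maintains the set $B'\subseteq B$ of vertices that it still expects and the set $U'$ of unmatched offline vertices. Its invariant is that $B'$ can be matched into $U'$. A vertex $u\in U'$ is *spare* if $B'$ can be matched into $U'\setminus\{u\}$.

> **Algorithm Reroute**
>
> 1. Draw the plan $M$. Independently, list the predicted vertices of each type in uniformly random order. Set $B'=B$ and $U'=U$.
> 2. Identify the $i$-th arrival of each type with the $i$-th entry of that type's list, if this entry exists.
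> 3. If the arrival is identified with some $v\in B$, it is *planned*. Match it to $M(v)$ if $M(v)$ is spare. Otherwise, match it to the partner of $v$ in any matching of $B'$ into $U'$. Then remove $v$ from $B'$.
> 4. Every other arrival is *unplanned*. Match it to a spare neighbor if it has one.

Both rules preserve the invariant and take polynomial time.

**Theorem 5.** *Reroute makes at least $\hat n-\eta$ matches in every arrival order. In random order, its ratio on every instance with $x\le1/3$ is at least*

$$\frac{1-x+\Delta/100}{1+x}.$$

Section 3.1 constructs the plan. Section 3.2 shows that it leaves room for additional vertices even after a random part of it is fixed. Section 3.3 shows that Reroute uses this room, and Section 3.4 completes the proof.

### 3.1 Choice of the Plan

For a fractional matching $\mu$ that saturates $B$, the *slack* of $u\in U$ is $s(u)=1-\sum_{v\in B}\mu_{uv}$. We write $s(X)=\sum_{u\in X}s(u)$. Choose $\mu$ to minimize $\sum_u s(u)^2$. Then

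$$\mu_{uv}>0\text{ and }u'\text{ adjacent to }v\quad\Longrightarrow\quad s(u')\le s(u), \tag{2}$$

since otherwise we could move some mass from $uv$ to $u'v$. This is the fractional matching of the matching skeleton, which is computable in polynomial time [5, 9].

Shifting mass around cycles preserves all slacks, so we may assume that the support of $\mu$ is a forest. By (2), the slack is constant on each component of the support. An edge with $\mu_{uv}=1$ is a component by itself, and we call it *rigid*.

**Lemma 6.** *For each $v\in B$ outside the rigid edges, one can select two neighbors such that the selected pairs form a forest $\mathcal F$ on the offline vertices outside the rigid edges. On each tree $T$ of $\mathcal F$, the slack is constant and $s(T)\le2$.*

*Proof.* Root each non-rigid component of the support at an offline vertex. Every online vertex in it has at least one child. If it has exactly one, select its child and its parent. Otherwise, select two of its children. The selected pairs form a forest because the support does.

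Let $D(u)$ consist of $u$ and the offline vertices reached from $u$ by descending only through online vertices with one child. Let $m(u)$ be the mass on the edge from $u$ to its parent, with $m(u)=0$ at a root. We claim that $s(D(u))\le1-m(u)$.

Suppose that $v$ is a child of $u$ whose only child is $u'$. By induction, $s(D(u'))\le1-\mu_{u'v}=\mu_{uv}$. Summing over such $v$ and adding $s(u)$ proves the claim.

Each tree of $\mathcal F$ is either one set $D(u)$ or the union of two such sets whose top vertices are selected siblings. The lemma follows. ∎

We regard the vertices of $B$ outside the rigid edges as the edges of $\mathcal F$. A *dart* is an ordered pair of adjacent vertices of $\mathcal F$.

**The plan.** Independently for each tree $T$ with at least one edge, choose a uniformly random dart $(a_T,b_T)$. Match each edge of $T$ to its endpoint farther from $a_T$. Together with the rigid edges, this defines $M$.

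The offline vertices left uncovered are the vertices $a_T$ and the one-vertex trees. We call them *holes* and denote their set by $H$.

For a set $W$ of additional online vertices, define

$$\gamma(W)=\frac{\nu(B\cup W,U)-\hat n}{\hat n}.$$

The next lemma shows that half of this gain is available in small trees.

**Lemma 7.** *Let $\gamma=\gamma(W)>0$. There are sets $U_0\subseteq U$ and $B_0\subseteq B$ such that:*

1. *all neighbors of $B_0$ lie in $U_0$;*
2. *$\nu\big((B\setminus B_0)\cup W,\ U\setminus U_0\big)\ge|B\setminus B_0|+\gamma\hat n/2$;*
3. *every vertex of $U\setminus U_0$ lies in a tree of $\mathcal F$ with fewer than $2+8/\gamma$ darts.*

*Proof.* Put $\sigma=\gamma/(2+\gamma)$ and $U_0=\{u:s(u)\le\sigma\}$. Let $B_0$ consist of the vertices that send positive mass to $U_0$. Part 1 follows from (2).

Consequently $|B_0|=|U_0|-s(U_0)\ge(1-\sigma)|U_0|$, and

$$|U_0|-|B_0|\le\frac{\sigma}{1-\sigma}\,\hat n=\frac{\gamma\hat n}2.$$

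By (F2), some maximum matching of $B\cup W$ covers $B$. Besides its edges at $B_0$, at most $\gamma\hat n/2$ of its edges end in $U_0$. Deleting all edges that end in $U_0$ proves part 2.

A vertex outside $U_0$ has positive slack, so it lies in a tree $T$. By Lemma 6, $|T|<2/\sigma=2+4/\gamma$. Since $T$ has $2(|T|-1)$ darts, part 3 follows. ∎

### 3.2 Room Left by a Partly Fixed Plan

For $Z\subseteq B$, let $G(M,Z)$ be the graph with online side $(B\setminus Z)\cup W$ and offline side $U\setminus M(Z)$. Define

$$\rho(M,Z,W)=\nu\big((B\setminus Z)\cup W,\ U\setminus M(Z)\big)-|B\setminus Z|.$$

This is the number of vertices of $W$ that can be added when $Z$ is fixed according to the plan and the rest of $B$ may be rerouted.

**Lemma 8.** *Let $\gamma=\gamma(W)>0$ and $0\le t<1$. Suppose that $Z$ contains each vertex of $B$ independently with probability at most $t$, and that $Z$ is independent of the darts. Then*

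$$\mathbb E[\rho(M,Z,W)]\ge\frac{(1-t)\,\gamma^2\hat n}{2(\gamma+8t)}.$$

*Proof.* Write $\bar\rho$ for the expectation.

**Step 1: moving the holes.** In each tree with an edge, fix an Euler tour: a cyclic order of the darts in which each dart starts where the previous one ends. Let $M_j$ be the plan obtained by advancing every chosen dart $j$ steps along its tour. Advancing is a bijection, so the darts have the same distribution for every $j$.

Let $K=\lfloor1+8/\gamma\rfloor$. By Lemma 7(3), every vertex outside $U_0$ is a hole in at least one of $M_0,\dots,M_K$. Put

$$X_j=U\setminus M_j(Z),\qquad f(X)=\nu\big((B\setminus Z)\cup W,X\big)-|B\setminus Z|.$$

The union of $X_0,\dots,X_K$ contains $U\setminus U_0$. Take the matching from Lemma 7(2), delete its edges at $Z$, and add the edges of $M_0$ at $B_0\setminus Z$. The added edges end in $U_0\cap X_0$. This gives the first inequality below, and submodularity gives the second:

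$$\frac{\gamma\hat n}{2}\le f(X_0\cup\dots\cup X_K)\le f(X_0)+\sum_{j=0}^{K-1}\ \sum_{b\in X_{j+1}\setminus X_j}\big(f(X_j\cup\{b\})-f(X_j)\big).$$

Let $v_T\in B$ be the edge $\{a_T,b_T\}$. In each tree, passing from $M_0$ to $M_1$ changes only the partner of $v_T$, from $b_T$ to $a_T$. Hence $X_1\setminus X_0=\{b_T:v_T\in Z\}$.

When $v_T\in Z$, let $G_T$ be the graph with online side $(B\setminus Z)\cup W$ and offline side

$$X_0\cup\{b_T\}=U\setminus M(Z\setminus\{v_T\}).$$

The increment $f(X_0\cup\{b_T\})-f(X_0)$ is $1$ if $b_T$ is essential in $G_T$, and $0$ otherwise. All $K$ steps have the same distribution, so

$$\frac{\gamma\hat n}2\le\bar\rho+K\sum_T\Pr[v_T\in Z,\ b_T\text{ is essential in }G_T]. \tag{3}$$

**Step 2: reversing a dart.** Reverse the dart of $T$ and keep all other darts. This preserves the distribution. It also preserves $v_T$ and the partners of all other vertices of $B$, and therefore $G_T$. Since it exchanges $a_T$ and $b_T$, we may replace $b_T$ by $a_T$ in (3).

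Adding the online vertex $v_T$ to $G_T$ gives $G(M,Z\setminus\{v_T\})$. By (F3), the term for $T$ is thus at most

$$\Pr[v_T\in Z,\ a_T\text{ is essential in }G(M,Z\setminus\{v_T\})].$$

Given the darts and $Z\setminus\{v_T\}$, the event $v_T\in Z$ has probability at most $t$. So the last expression is at most

$$\frac t{1-t}\,\Pr[v_T\notin Z,\ a_T\text{ is essential in }G(M,Z)].$$

**Step 3: counting essential holes.** Start with the edges of $M$ at $B\setminus Z$ and augment $\rho(M,Z,W)$ times. The result is a maximum matching of $G(M,Z)$ that covers exactly $\rho(M,Z,W)$ holes. At most that many holes are therefore essential, and (3) gives

$$\frac{\gamma\hat n}2\le\Big(1+\frac{Kt}{1-t}\Big)\bar\rho\le\frac{1+8t/\gamma}{1-t}\,\bar\rho.$$

Rearranging proves the lemma. ∎

### 3.3 Bounds on the Number of Additional Matches

Accepting one unplanned vertex may force many departures from the plan. The next lemma shows that it still uses up only one unit of $\rho$.

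**Lemma 9.** *The set of spare vertices never grows. Moreover, consider any moment between arrivals. Let $Z=B\setminus B'$, and let $k$ be the number of unplanned vertices matched so far. In any set $W$ of additional online vertices, at least $\rho(M,Z,W)-k$ have a spare neighbor.*

*Proof.* Suppose that a matching shows $u$ to be spare after a step. The same matching, extended by the new edge if the arrival was planned, shows that $u$ was spare before the step. This proves the first claim.

Let $\Lambda$ be the current set of spare vertices. When $v\in Z$ arrived, $M(v)$ was either taken by $v$ or already not spare. Hence $\Lambda\subseteq X$, where $X=U\setminus M(Z)$.

Let $\Gamma\subseteq B'$ and $Q\subseteq W$ consist of the vertices with a neighbor in $\Lambda$. Fix a matching $N$ of $B'$ into $U'$, and let $u\in U'\setminus\Lambda$. By Hall's theorem, $u$ is adjacent to a set $C\subseteq B'$ with exactly $|C|$ neighbors in $U'$. None of these neighbors is spare, and $N$ matches them all to $C$. So $N$ matches $u$ to a vertex outside $\Gamma$. It follows that $|U'\setminus\Lambda|\le|B'\setminus\Gamma|$, that is,

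$$|\Lambda|-|\Gamma|\ge|U'|-|B'|=n-\hat n-k.$$

The set $(X\setminus\Lambda)\cup\Gamma\cup Q$ is a vertex cover of $G(M,Z)$. Since $|X|=n-\hat n+|B'|$, its size is at most $|B'|+k+|Q|$. Therefore $\rho(M,Z,W)\le k+|Q|$. ∎

For the next two lemmas, assume $0<x\le1/3$. Let $A$ be the final number of matched unplanned vertices. Let $W^+$ contain $\max\{c^*(S)-\hat c(S),0\}$ vertices of each type $S$. In every order, these are the types of the $\eta$ arrivals that are not identified with a predicted vertex. Let $W^0\subseteq W^+$ be the set of novel vertices, and put

$$\gamma_+=\gamma(W^+)\le x,\qquad\gamma_0=\gamma(W^0)\le y.$$

**Lemma 10.** *In every arrival order, $\mathbb E[A]\ge\gamma_+^2\hat n/40$.*

*Proof.* Assume $\gamma_+>0$, and consider the end of the input. Let $W'\subseteq W^+$ be the vertices left unmatched. None of them has a spare neighbor, so Lemma 9 gives $\rho(M,Z,W')\le A$. Since $|W^+\setminus W'|\le A$,

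$$\nu(W^+,H)\le\rho(M,Z,W^+)\le2A.$$

The matching in Lemma 7(2) gives distinct partners outside $U_0$ to at least $\gamma_+\hat n/2$ vertices of $W^+$. By Lemma 7(3), each partner is a hole with probability at least $1/(2+8/\gamma_+)\ge\gamma_+/10$. Thus $\mathbb E[\nu(W^+,H)]\ge\gamma_+^2\hat n/20$. ∎

**Lemma 11.** *In random order, $\mathbb E[A]\ge\gamma_0^2\hat n\ln(1/x)/60$.*

*Proof.* Assume $\gamma_0>0$. Generate the order by independent uniform arrival times in $[0,1]$. Let $Z_t$ be the set $B\setminus B'$ just before time $t$. It depends only on the lists and the arrival times of the non-novel vertices.

Surplus copies can make vertices enter $Z_t$ early, so we first pass to a subset. For each type $S$, mark $k_S=\min\{c^*(S),\hat c(S)\}$ true vertices in advance. Exactly $\eta$ true vertices are unmarked. Let $N_S$ be the number of marked vertices of type $S$ that arrive before time $t$. Let $Z'_t$ consist of the vertices of $B$ among the first $N_S$ entries of each list. Then

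$$Z'_t\subseteq Z_t,\qquad\mathbb E\,|Z_t\setminus Z'_t|\le t\eta.$$

Condition on the unordered set of the first $k_S$ entries of each list. The first $N_S$ entries form a uniformly random subset of it, with size distributed as $\mathrm{Bin}(k_S,t)$. So each of these $k_S$ entries is included independently with probability $t$, and Lemma 8 applies to $Z'_t$.

Adding a vertex to $Z$ lowers $\rho$ by at most one, since it deletes two vertices from $G(M,Z)$ and lowers $|B\setminus Z|$ by one. Hence

$$\mathbb E[\rho(M,Z_t,W^0)]\ge\phi(t):=\frac{(1-t)\gamma_0^2\hat n}{2(\gamma_0+8t)}-tx\hat n.$$

Let $W_t\subseteq W^0$ be the novel vertices that have not arrived before time $t$. Given $M$ and $Z_t$, fix a maximum matching in the definition of $\rho(M,Z_t,W^0)$ that covers $B\setminus Z_t$. Each of its novel vertices lies in $W_t$ with probability $1-t$. So $\mathbb E[\rho(M,Z_t,W_t)]\ge(1-t)\phi(t)$.

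Let $Q_t\subseteq W_t$ consist of the vertices with a spare neighbor just before time $t$. By Lemma 9,

$$\mathbb E\,|Q_t|\ge(1-t)\phi(t)-\mathbb E[A].$$

For a novel vertex $w$, the state just before time $t$ has the same distribution whether we condition on $w$ arriving at $t$ or after $t$. Therefore $w$ is matched with probability $\int_0^1\Pr[w\in Q_t]/(1-t)\,dt$. Sum over $w$, and restrict the integral to $[0,\theta]$ with $\theta=\gamma_0/(8\sqrt x)\le1/8$. Since $\int_0^\theta dt/(1-t)\le1/7$, we get

$$\frac87\,\mathbb E[A]\ge\int_0^\theta\phi(t)\,dt\ge\frac{\gamma_0^2\hat n}{128}\Big(7\ln\Big(1+\frac1{\sqrt x}\Big)-1\Big).$$

For $x\le1/3$, the logarithm on the right is at least $1$ and at least $\frac12\ln(1/x)$. The bracket is thus at least $3\ln(1/x)$. The lemma follows because $21/1024>1/60$. ∎

### 3.4 Proof of Theorem 5

Exactly $\eta$ predicted vertices are never identified with an arrival. So at least $\hat n-\eta$ arrivals are planned, and all of them are matched. This proves the first statement and the case $x=0$.

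Let $x>0$ and $d=x-\gamma_+\ge0$. As a multiset of types, $V$ is contained in $\hat V\cup W^+$. Since $B$ spans $\hat V$ in the matroid of (F1),

$$n^*\le\nu(\hat V\cup W^+,U)=\nu(B\cup W^+,U)=(1+x-d)\hat n.$$

Deleting the $\eta-\eta_0$ non-novel vertices from $W^+$ shows that $\gamma_0\ge y-d$. Thus $\gamma_+^2\ge x^2-2xd$ and $\gamma_0^2\ge y^2-2yd$. Average Lemmas 10 and 11 with weights $2/5$ and $3/5$. Using $x+y\ln(1/x)\le1$, we obtain

$$\frac{\mathbb E[A]}{\hat n}\ge\frac{\gamma_+^2+\gamma_0^2\ln(1/x)}{100}\ge\frac\Delta{100}-\frac d{50}.$$

Let $r=(1-x+\Delta/100)/(1+x)$, so $r\ge1/2$. The expected number of matches is at least

$$\hat n-\eta+\mathbb E[A]\ge\Big(r(1+x)-\frac d{50}\Big)\hat n\ge r(1+x-d)\hat n\ge rn^*.\qquad∎$$

### 3.5 Robustness and Other Consequences

We use the following test from [2], which builds on [3, 6]. For constant $\varepsilon>0$, it reads the types of the first $k=o(n)$ arrivals, where $k$ is fixed in advance. With probability $1-o(1)$, it returns an estimate $\hat L_1$ with $|\hat L_1-L_1|\le\varepsilon$.

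**Corollary 12.** *With the assumptions and notation of Section 1.3, there is an algorithm with ratio at least $\beta-o(1)$ on every instance, and at least $\frac{1-x+\Delta/100}{1+x}-o(1)$ when $L_1\le\tau-2\varepsilon$.*

*Proof.* We use the switching rule of [2]. Run Reroute on the first $k$ arrivals. Continue with it if the test returns $\hat L_1\le\tau-\varepsilon$. Otherwise, run the $\beta$-competitive algorithm on the remaining graph.

If $L_1\le\tau-2\varepsilon$, then $x\le\frac{1-\beta}{1+\beta}<1/3$, and we continue with probability $1-o(1)$. We lose at most $o(1)\,n^*$ relative to Theorem 5.

For robustness, fix an optimal matching, and let $m$ be the number of its edges whose online endpoint arrives after the prefix. Condition on the prefix and on the random choices made during it. If $j$ matches have been made, switching gives an expected total of at least $j+\beta(m-j)\ge\beta m$.

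If we continue after an accurate estimate, then $L_1\le\tau$. In that case we make at least $\hat n-\eta\ge\beta(\hat n+\eta)\ge\beta m$ matches. Finally, $\mathbb E[m]=(1-k/n)n^*$, and failure of the test costs at most $o(1)\,n^*$. ∎

The logarithmic term in (1) is due to the random order.

**Corollary 13.** *For the parameters of Theorem 1, the optimal ratio in adversarial order is $\frac{1-x}{1+x}+\Theta(x^2)$, whatever the value of $y$.*

*Proof.* For the algorithm, repeat Section 3.4 using only Lemma 10. For hardness, use the instances of Section 2.2, with the novel vertices last and the others in random order. If all predicted vertices of a novel gadget have been matched, its one free vertex equals $u_J$ with probability $1/(\ell_0+1)\le3y$. So at most $42x^2\hat n$ gadgets are solved in expectation. ∎

Finally, consider the semi-online model [9] with a perfect matching. Here $(1-\delta)n$ online vertices are known and certain to arrive, and the other $\delta n$ are unknown.

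**Corollary 14.** *For $0<\delta\le1/4$, the optimal semi-online ratio in random order is $1-\delta+\Theta(\delta^2)$. If no unknown vertex has the type of a known one, it is $1-\delta+\Theta(\delta^2\log(1/\delta))$.*

*Proof.* Pad the prediction with $\delta n$ isolated vertices. Then $x=\delta/(1-\delta)$, all of $B$ arrives, and $\gamma_+=x$. In the second case, also $\gamma_0=x$. Reroute makes $(1-\delta)n+A$ matches, so Lemmas 10 and 11 give the guarantees.

For hardness, take $\delta n$ duplicate gadgets in the first case and $\delta n$ novel gadgets in the second, each of length $\lfloor1/x\rfloor$. Pad with isolated edges, and apply Lemma 2 or Lemma 4. ∎

## 4 Conclusions

When the predicted matching is not perfect and the error is small, each wrongly predicted vertex costs almost two matches, even in random order. The smoothness guarantee of Burathep et al. can be raised by $\Theta(x^2+y^2\log(1/x))$ and no further, and this gain is compatible with their robustness.

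Our bounds identify the order of the improvement but not its constant, and the hardness bound is informative only for small $x$. It remains open to find the sharp constants, and to determine the optimal ratio for errors near the switching threshold $\tau$.

## A Notation

| Symbol | Meaning |
|---|---|
| $n^*$, $\hat n$ | maximum matching sizes of the true and the predicted graph |
| $\eta=x\hat n$, $\eta_0=y\hat n$ | numbers of unpredicted and of novel vertices |
| $\Delta$ | $x^2+y^2\ln(1/x)$ |
| $\nu(C,X)$ | maximum matching size between $C$ and $X$ |
| $B$, $B'$ | predicted vertices covered by the plan, and those still expected |
| $M$, $H$ | the random plan and its holes |
| $\gamma(W)$ | increase of the matching number when $W$ is added to $B$, divided by $\hat n$ |
| $\rho(M,Z,W)$ | number of vertices of $W$ that can be added when $Z$ is fixed by $M$ |
| $W^+$, $W^0$ | unpredicted vertices and novel vertices |
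| $A$ | number of unplanned vertices matched by Reroute |
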